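# A local limit theorem for Wormald's differential equation method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The differential equation method locates the outcome of a random process up to a small error. We determine the probabilities of the individual outcomes. We consider integer-valued processes with bounded steps whose one-step probabilities are close to $C^1$ functions of the rescaled state, stopped when they cross a hyperplane transversally. Under an aperiodicity condition we prove a local limit theorem for the final time and state. No Markov property is needed, and the randomness may die out linearly as the process ends. This linear rate and the permitted one-step error $o(1/(\sqrt n\log n))$ are both best possible. For smooth functions and one-step error $O(1/n)$ we obtain an asymptotic formula for all deviations of size $o(n)$.

## 1 Introduction

Many random processes and algorithms are analysed by showing that a few of their variables follow the solution of a system of differential equations. The idea goes back to Kurtz [14] and to Karp and Sipser [12]. Wormald [23, 24] turned it into a general theorem that needs only approximate knowledge of the expected one-step changes. Warnke's short proof [21] shows that a deviation of $\lambda n$ has probability $e^{-\Omega(n\lambda^2)}$, so the fluctuations have order at most $\sqrt n$. With a further hypothesis on the one-step covariances they are asymptotically normal. This is due to Kurtz [15] for Markov chains and to Seierstad [18] in Wormald's setting.

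None of these results gives the probability of a single outcome. In combinatorics such *local* limit theorems have been proved one model at a time, for example for giant components [17, 3] and for the $k$-core of $G(n,m)$ [5]. The general tools that we know of concern Markov chains with densities and non-degenerate noise [13], equilibria of Markov population processes [19, 2], or variables containing a sum of independent terms [6, 16].

Typical applications of the differential equation method present two further difficulties. First, the tracked variables are only approximately Markovian, and dependence on the history can make a martingale pile up on one point [9, 1]. Second, an algorithm usually stops because some resource runs out, so the steps that consume this resource become rare at the end.

In this note we prove a general local limit theorem that handles both difficulties. The next two subsections describe the result and the proof idea informally. Section 2 contains the main results (Theorems 1 and 2), their proofs, extensions and sharpness. It also gives applications to greedy independent sets, $k$-cores and the random $d$-process. Section 3 discusses what remains open.

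### 1.1 Flavour of the local method

Suppose that we track a vector $Y(i)\in\mathbb Z^a$ until some affine function $H$ of $(i,Y(i))$ reaches zero. Roughly speaking, we assume that

- given the history, each possible step $v$ has probability close to a smooth function $p_v(i/n,Y(i)/n)$;
- along the solution of the differential equations, $H$ reaches zero with non-zero slope;
- the steps whose probability near the end is $\Omega(H/n)$ obey no parity or other lattice constraint.

The conclusion is that each final outcome has probability $n^{-a/2}$ times a Gaussian density times a ballot-type factor, up to an error $o(n^{-a/2})$. Since the $p_v$ are usually computed on the way to the differential equations, little extra work is needed. For instance, the random greedy independent set of a random cubic graph has size exactly $j$ with probability
$$\sqrt{\frac{64}{3\pi n}}\,\Bigl(e^{-64(j-3n/8)^2/(3n)}+o(1)\Bigr).$$

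### 1.2 Motivation: running the equations backwards

Let $a=1$, and suppose that we want the probability that $Y(j)=x$. Solve the differential equation backwards from $(j,x)$, and replace the last $k$ steps by independent steps whose laws are read off along this backward path. Their sum has some standard deviation $\sigma_k$. The chance of ending at $x$ is then a bump function of $Y(j-k)$, with width $\sigma_k$ and total mass one.

An error $\delta$ in the preceding step changes this bump by a function of mass $O(\delta/\sigma_k)$. If all point probabilities are $O(n^{-1/2})$, then the total effect is $O(n^{-1/2})\sum_k\delta/\sigma_k$. When the randomness dies out linearly we have $\sigma_k\approx k/\sqrt n$, and the sum has order $\delta\sqrt n\log n$. The assumption on point probabilities looks circular. However, the same computation bounds their rescaled maximum $A$ by $C+A/2$.

Telescoping combined with such a self-improving bound appears in Bolthausen's work on martingales [4]. Freezing the coefficients at the target, or along a backward path, is familiar from the parametrix method [13, 7]. Our main task is to make these ideas work for history-dependent lattice steps whose covariance degenerates in some directions.

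## 2 The local theorem

Fix an integer $a\ge1$, a finite set $V\subseteq\mathbb Z^a$, an open set $\mathcal D\subseteq\mathbb R^{a+1}$ and a linear form $\ell$ on $\mathbb R^{a+1}$. For each $n$ we are given $\sigma$-fields $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$, $\mathcal F_i$-measurable vectors $Y(i)\in\mathbb Z^a$, and the following *data*:

- a point $\hat y$ with $Y(0)=n\hat y$;
- an affine function $h=h_0+\ell$, where $h_0\in\mathbb R$;
- $C^1$ functions $p_v:\mathcal D\to\mathbb R$ for $v\in V$, with $\sum_vp_v=1$.

The data may depend on $n$, but must converge as $n\to\infty$. For the $p_v$ this means locally uniform convergence together with their first derivatives. Objects defined from the limiting data carry a star. We allow negative values of $p_v$ because $\mathcal D$ often contains points that the process cannot visit.

Write $Z(i)=(i,Y(i))$ and $\Delta Y(i)=Y(i+1)-Y(i)$, and set
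$$H(z)=nh(z/n),\qquad \tau=\min\{i\ge0:H(Z(i))\le0\},$$
$$F=\sum_vp_v\,v,\qquad G=\sum_vp_v\,(v-F)(v-F)^{\mathsf T}.$$
Let $y$ solve $y'(s)=F(s,y(s))$ with $y(0)=\hat y$. We write $\varphi_S$ for the centred Gaussian density with covariance matrix $S$.

**Theorem 1 (Local differential equation method).** *Assume the following for all large $n$.*

*(i) Whenever $i<\tau$ and $Z(i)/n\in\mathcal D$, we have $\Delta Y(i)\in V$ and*
$$\bigl|\mathbb P(\Delta Y(i)=v\mid\mathcal F_i)-p_v(Z(i)/n)\bigr|\le\delta\quad\text{for all }v\in V,$$
*where $\delta=o(1/(\sqrt n\log n))$* (the 'Step hypothesis').

*(ii) For some $T_*>0$ the limiting trajectory $(s,y_*(s))$ exists in $\mathcal D$ for $s\in[0,T_*]$. Along it $h_*>0$ for $s<T_*$, while $h_*=0$ and $\ell(1,F_*)<0$ at $z_*=(T_*,y_*(T_*))$* (the 'Exit hypothesis').

*(iii) There are a constant $c>0$, a neighbourhood of $z_*$, and a set $V_0\subseteq V$ whose differences generate $\mathbb Z^a$, all independent of $n$, with the following property. At every point of the neighbourhood with $h\ge0$, we have $p_v\ge0$ for $v\in V$ and $p_v\ge ch$ for $v\in V_0$* (the 'Lattice hypothesis').

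*Let $T=T_*+o(1)$ be the first zero of $h(s,y(s))$. Then, uniformly over $(j,x)\in\mathbb Z\times\mathbb Z^a$ with $r:=-H(j,x)\ge0$,*
$$\mathbb P\bigl(Z(\tau)=(j,x)\bigr)=n^{-a/2}\bigl(\kappa(r)\varphi_\Sigma(w)+o(1)\bigr),\qquad w=\frac{x-ny(T)-(j-nT)y'(T)}{\sqrt n}.\tag{1}$$
*Here $\Sigma=\Sigma(T_*)$ is positive definite and is determined by*
$$\Sigma'(s)=J\Sigma(s)+\Sigma(s)J^{\mathsf T}+G_*,\qquad\Sigma(0)=0,\tag{2}$$
*with $J=D_yF_*$ and $G_*$ evaluated at $(s,y_*(s))$. Furthermore,*
$$\kappa(r)=\mathbb P(\xi_1+\dots+\xi_k>r\text{ for all }k\ge1),$$
*where $\xi_k=-\ell(1,v_k)$ for independent steps $v_k$ with law $\mu(v)=p_{v,*}(z_*)$.*

The choice $h(s,y)=m/n-s$ gives $\tau=m$ and $\kappa(0)=1$, so (1) includes the local limit theorem at a fixed time. More generally, if $\xi_1$ is integer-valued and at most $1$, then $\kappa(0)=\mathbb E\xi_1$ by the ballot theorem [20].

Formula (1) gives the asymptotic probability of deviations of order $\sqrt n$. To go further, put
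$$\Lambda(s,y,q)=\log\sum_vp_v(s,y)e^{q\cdot v}.$$
For smooth $p_v$ and $(t,b)$ near $z_*$, we shall see that the system
$$y'=\nabla_q\Lambda,\qquad q'=-\nabla_y\Lambda,\qquad y(0)=\hat y,\quad y(t)=b\tag{3}$$
has a unique solution with small $q(0)$. Define $I(t,b)=\int_0^t(q\cdot y'-\Lambda)\,\mathrm ds$ along this solution.

**Theorem 2 (All sublinear deviations).** *In Theorem 1, assume also that $\delta=O(1/n)$, and that the $p_v$ are $C^\infty$ and converge with all derivatives. If $(j,x)/n\to z_*$ and $r=-H(j,x)\ge0$, then*
$$\mathbb P\bigl(Z(\tau)=(j,x)\bigr)=\frac{\kappa(r)+o(1)}{\sqrt{(2\pi n)^a\det\Sigma}}\;e^{-nI(j/n,\,x/n)}.\tag{4}$$

### 2.1 Proof of Theorem 1

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ or on the target $(j,x)$. An event is *negligible* if its probability is $o(n^{-a/2})$. We use the following form of the differential equation method, in which distances are measured in the $\ell^\infty$-norm.

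**Lemma 3 (Warnke [21, Theorem 2]).** *Let $F$ be $L$-Lipschitz and bounded by $R\ge1$ on a bounded domain whose time-coordinates are at most $T_0$. Suppose that, whenever $Z(i)/n$ lies in the domain, $\Delta Y(i)\in\mathbb R^a$ is bounded by $\beta$ and has conditional mean within $\delta$ of $F(Z(i)/n)$. Let $\lambda\ge\delta T_0+R/n$ and $|Y(0)-n\hat y|\le\lambda n$. Suppose that the trajectory stays at distance at least $3e^{LT_0}\lambda$ from the boundary during $[0,\sigma)$. Then, with probability at least $1-2ae^{-n\lambda^2/(8T_0\beta^2)}$, we have $|Y(i)-ny(i/n)|<3e^{LT_0}\lambda n$ for all $i\le\sigma n$.*

Fix $T_1$ slightly larger than $T_*$, and shrink $\mathcal D$ to a relatively compact neighbourhood of the limiting trajectory on $[0,T_1]$. We apply Lemma 3 to the process continued after $\tau$ by deterministic steps $F(Z(i)/n)$. This gives
$$\mathbb P\Bigl(\max_{i\le\min\{\tau,T_1n\}}|Y(i)-ny(i/n)|>C\lambda n\Bigr)\le2ae^{-cn\lambda^2}\qquad\text{for }n^{-1/2}\le\lambda\le c.\tag{5}$$
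By (ii), $h(s,y(s))$ has the sign of $T-s$ and absolute value at least $c|T-s|$ on $[0,T_1]$. Taking $\lambda=n^{-2/5}$, we see that outside a negligible event
$$|Z(\tau)-n(T,y(T))|\le Cn^{3/5}.\tag{6}$$

We also need the central limit theorem before the exit, which is essentially known [15, 18]. Appendix A gives the short proof.

**Lemma 4.** *If $m/n\to s\in(0,T_*)$, then $(Y(m)-ny(m/n))/\sqrt n$ converges in distribution to $N(0,\Sigma(s))$. Moreover, $\Sigma(T_*)$ is positive definite.*

Let $r_0=\max_v|\ell(1,v)|$. For $r>r_0$ we have $\kappa(r)=0$, and the event in (1) is negligible. For $0\le r\le r_0$, the identity
$$-r=(j-nT)\,\ell(1,y'(T))+\sqrt n\,\ell(0,w)$$
shows that $|(j,x)-n(T,y(T))|\le C(1+\sqrt n|w|)$. If this distance exceeds $n^{2/3}$, then $|w|\to\infty$ and (1) follows from (6). So it remains to treat $r\le r_0$ and distances at most $n^{2/3}$. Call a point *close* if it lies within $2n^{2/3}$ of $n(T,y(T))$.

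**Continuing the process beyond its end.** Choose $v_0$ with $\mu(v_0)>0$, and add it to $V_0$. Then the vectors $v-v_0$ with $v\in V_0$ generate $\mathbb Z^a$. For a small constant $\rho>0$, let
$$B=\{z:|z-z_*|\le\rho,\ h(z)\ge0\},$$
and let $\pi$ be the nearest-point projection onto this convex set. For $z\in\mathbb R^{a+1}$ define
$$\tilde p_v(z)=(1-\psi(z))\,p_v(\pi z)+\frac{\psi(z)}{|V|},\qquad\psi(z)=\min\{\rho,|z-\pi z|\}.$$
These $C$-Lipschitz functions form a probability vector and agree with the $p_v$ on $B$. They are everywhere within $O(\rho)+o(1)$ of $\mu$. Also $|h(z)|\le h(\pi z)+C|z-\pi z|$. Hence, once $\rho$ is fixed small enough, on all of $\mathbb R^{a+1}$ we have
$$\tilde p_{v_0}\ge c,\qquad\tilde p_v\ge c\min\{1,|h|\}\ \ (v\in V_0),\qquad\sum_v\tilde p_v\,\ell(1,v)\le-c.\tag{7}$$

Let $\varepsilon_0>0$ be a small constant, to be fixed below, such that the trajectory stays within $\rho/2$ of $z_*$ during $[T-\varepsilon_0,T]$. Put $i_0=\lfloor(T-\varepsilon_0)n\rfloor$. At the first $i\ge i_0$ with $i\ge\tau$ or $Z(i)/n\notin B$, switch permanently to the Markov chain with step probabilities $\tilde p_v$, using fresh randomness.

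By (5) and (6), outside a negligible event this changes nothing up to time $\tau$, and $\tau>i_0$. We may therefore work with the modified process, which we again call $Y$, and redefine $\tau$ as the first $i\ge i_0$ with $H(Z(i))\le0$. Now (i) holds with $\tilde p_v$ in place of $p_v$ for *all* $i\ge i_0$.

**The backward path.** Given an integer $j\ge i_0$ and any $x\in\mathbb R^a$, put $x_0=x$. For $k\ge1$ define recursively
$$\mu_k(v)=\tilde p_v\Bigl(\frac{j-k+1}n,\frac{x_{k-1}}n\Bigr),\qquad x_k=x_{k-1}-f_k,$$
where $f_k$ is the mean of $\mu_k$. Let $G_k$ be the covariance matrix of $\mu_k$. All these objects are deterministic.

Set $W_k=Y(j-k)-x_k$. For $1\le k\le j-i_0$ we have $W_{k-1}=W_k+\Delta Y(j-k)-f_k$ and
$$\bigl|\mathbb P(\Delta Y(j-k)=v\mid\mathcal F_{j-k})-\mu_k(v)\bigr|\le\delta+C(1+|W_k|)/n.\tag{8}$$

Let $N_k(v)=\mu_1(v)+\dots+\mu_k(v)$. By (7), the value of $h$ along the rescaled backward path increases by at least $c/n$ per step. So for $k\ge2$, at least a quarter of its first $k$ values satisfy $|h|\ge ck/(8n)$. Using (7) again, it follows that
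$$1+N_k(v)\ge ck^2/n\qquad\text{for }v\in V_0\text{ and }k\le n.\tag{9}$$

For $K\ge1$ put $S_k=K\,\mathrm{Id}+G_1+\dots+G_k$, and write $|u|_S=|S^{-1/2}u|$. In the positive semidefinite order,
$$G_k=\tfrac12\sum_{v,v'}\mu_k(v)\mu_k(v')(v-v')(v-v')^{\mathsf T}\succeq c\sum_v\mu_k(v)(v-v_0)(v-v_0)^{\mathsf T}.$$
Note that $S\succeq\alpha uu^{\mathsf T}$ implies $|u|_S^2\le1/\alpha$. For $k\le n$ and all $v\in V$ we thus obtain
$$c(K+k^2/n)\,\mathrm{Id}\preceq S_k\preceq C(K+k)\,\mathrm{Id},\qquad|v-v_0|_{S_k}^2\le\frac C{K+N_k(v)}.\tag{10}$$
The second bound measures each step against the randomness that steps of its own type have accumulated. It keeps the errors in the next lemma summable even when $S_k$ is far from isotropic.

**Lemma 5 (One-step comparison).** *For $K$ at least some constant, and $1\le k\le\min\{j-i_0,n\}$, there are deterministic numbers $e_k\ge0$ such that*
$$\bigl|\mathbb E\bigl(\varphi_{S_{k-1}}(W_{k-1})\mid\mathcal F_{j-k}\bigr)-\varphi_{S_k}(W_k)\bigr|\le e_k\,\varphi_{2S_{k-1}}(W_k).\tag{11}$$
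*For $\varepsilon\le1$ they satisfy*
$$\sum_{k\le\varepsilon n}e_k\le C\bigl(K^{-1/2}+\sqrt\varepsilon+\delta\sqrt n\log n\bigr),\tag{12}$$
*where $C$ does not depend on $K$, $\varepsilon$ or $\varepsilon_0$.*

*Proof.* Write $S=S_{k-1}$, and regard $W=W_k$ as fixed. For fixed $\alpha>1$, bounded $u$ and $d\le4$, a linear change of variables gives
$$|\partial_{u_1}\cdots\partial_{u_d}\varphi_S(W+u)|\le C_\alpha\,|u_1|_S\cdots|u_d|_S\;\varphi_{\alpha S}(W).\tag{13}$$
Let $\zeta=v-f_k$, where $v$ has law $\mu_k$. Then $\mathbb E\zeta=0$, so Taylor's theorem yields
$$\mathbb E\varphi_S(W+\zeta)=\varphi_S(W)+\tfrac12\mathbb E\,\partial_\zeta^2\varphi_S(W)+O\bigl(\mathbb E|\zeta|_S^3\bigr)\varphi_{3S/2}(W).$$

The same expansion holds for $\varphi_{S+G_k}(W)$. Indeed, by the heat equation $t\mapsto\varphi_{S+tG_k}(W)$ has derivative $\frac12\mathbb E\,\partial_\zeta^2\varphi_{S+tG_k}(W)$. For large $K$ we have $G_k\preceq S/5$. So (13), applied to $S+tG_k$ with $\alpha=5/4$, bounds the second derivative on $[0,1]$ by $C(\mathbb E|\zeta|_S^2)^2\varphi_{3S/2}(W)$. Finally $(\mathbb E|\zeta|_S^2)^2\le C\,\mathbb E|\zeta|_S^3$, since $|\zeta|_S$ is bounded.

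By Jensen's inequality and (10),
$$\mathbb E|\zeta|_S^3\le8\,\mathbb E|v-v_0|_S^3\le C\sum_v\frac{\mu_k(v)}{(K+N_{k-1}(v))^{3/2}}.$$

It remains to replace $\mu_k$ by the true conditional law. Both have total mass one, so we may first subtract $\varphi_S(W)$ from each value $\varphi_S(W+v-f_k)$. By (8), (10) and (13), the replacement then costs at most
$$C\,\frac{\delta+(1+|W|)/n}{\sqrt{K+k^2/n}}\;\varphi_{3S/2}(W).$$
Moreover $|W|\varphi_{3S/2}(W)\le C\sqrt{K+k}\,\varphi_{2S}(W)$. Hence (11) holds with
$$e_k=C\sum_v\frac{\mu_k(v)}{(K+N_{k-1}(v))^{3/2}}+C\Bigl(\frac{\delta\sqrt n}k+\frac1n+\frac1{\sqrt{kn}}\Bigr).$$
The first terms sum to at most $C\int_0^\infty(K+t)^{-3/2}\,\mathrm dt$, and (12) follows. ∎

**No point is too likely.** Define
$$Q(m)=\sup_{x\in\mathbb R^a}\mathbb E\varphi_{K\mathrm{Id}}(Y(i_0+m)-x),\qquad A=\max_{0\le m\le2\varepsilon_0n}(1+m^2/n)^{a/2}Q(m)<\infty.$$
Take $j=i_0+m$. The function $\varphi_{2S_{k-1}}$ is an average of translates of $\varphi_{K\mathrm{Id}}$. So for $k\le m/2$,
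$$\mathbb E\varphi_{2S_{k-1}}(W_k)\le Q(m-k)\le2^aA(1+m^2/n)^{-a/2}.$$
By (10) we also have $\sup\varphi_{S_{\lfloor m/2\rfloor}}\le C(1+m^2/n)^{-a/2}$. Taking expectations in (11) and summing over $k\le m/2$ therefore gives
$$A\le C+CA\bigl(K^{-1/2}+\sqrt{\varepsilon_0}+\delta\sqrt n\log n\bigr).$$

Fix $K=K_1$ large and $\varepsilon_0$ small, so that the last term is at most $A/2$ for large $n$. Then $A\le2C$. From now on constants may depend on $K_1$ and $\varepsilon_0$. For $|i-nT|\le\varepsilon_0n/2$, all $x$ and all $S\succeq K_1\mathrm{Id}$, we have shown that
$$\mathbb E\varphi_S(Y(i)-x)\le Cn^{-a/2},\qquad\mathbb P(Y(i)=x)\le Cn^{-a/2}.\tag{14}$$

**The Gaussian limit at bounded scale.** We claim that for each fixed $K\ge K_1$, uniformly over close $(j,x)$,
$$\bigl|n^{a/2}\,\mathbb E\varphi_{K\mathrm{Id}}(Y(j)-x)-\varphi_\Sigma(w)\bigr|\le CK^{-1/2}+o(1).\tag{15}$$

Fix $0<\varepsilon<\varepsilon_0/4$, and put $m=\lfloor(T-\varepsilon)n\rfloor$ and $k=j-m$. Let
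$$X=\frac{Y(m)-ny(m/n)}{\sqrt n},\qquad w'=\frac{x_k-ny(m/n)}{\sqrt n}.$$
By Lemma 5 and (14),
$$\bigl|n^{a/2}\,\mathbb E\varphi_{K\mathrm{Id}}(Y(j)-x)-\mathbb E\varphi_{S_k/n}(X-w')\bigr|\le C(K^{-1/2}+\sqrt\varepsilon)+o(1).$$

Let $\tilde y$ be the solution through $(T,y(T))$ for the Lipschitz drift $\sum_v\tilde p_vv$. It agrees with $y$ on $[T-\varepsilon_0,T]$. The differences $d_i=x_i-n\tilde y((j-i)/n)$ satisfy
$$d_0=\sqrt n\,w+O(n^{1/3}),\qquad|d_i-d_{i-1}|\le C(1+|d_{i-1}|)/n.$$
Gronwall's inequality gives $|w'-w|\le C\varepsilon|w|+o(1)$ and $\max_{i\le k}|d_i|=o(n)$. Consequently
$$S_k/n\to\Gamma_\varepsilon:=\int_{T_*-\varepsilon}^{T_*}G_*(s,y_*(s))\,\mathrm ds,$$
which is positive definite by (iii).

The translates of $\varphi_{\Gamma_\varepsilon}$ are uniformly bounded and uniformly Lipschitz. Hence Lemma 4 implies, uniformly in $w'$, that
$$\mathbb E\varphi_{S_k/n}(X-w')=\varphi_{\Sigma(T_*-\varepsilon)+\Gamma_\varepsilon}(w')+o(1).$$
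As $\varepsilon\to0$ the covariance on the right tends to $\Sigma$. Also $\varphi_\Sigma(w')-\varphi_\Sigma(w)\to0$ uniformly over $|w'-w|\le C\varepsilon(1+|w|)$. This proves (15).

**Neighbouring points are equally likely.** We next show that for each fixed $b\in\mathbb Z^a$, uniformly over close lattice points,
$$\mathbb P(Y(j)=x+b)-\mathbb P(Y(j)=x)=o(n^{-a/2}).\tag{16}$$
Use the backward path from $(j,x)$ for both terms. Let $\zeta_1,\zeta_2,\dots$ be independent, where $\zeta_k+f_k$ has law $\mu_k$. Put
$$g_k^b(u)=\mathbb P(u+\zeta_1+\dots+\zeta_k=b),$$
so that $\mathbb Eg_0^b(W_0)=\mathbb P(Y(j)=x+b)$. The function $g_k^b$ is a probability mass function with first absolute moment at most $|b|+C\sqrt k$. So (8) and (14) give, for $k=O(\sqrt n)$,
$$\bigl|\mathbb Eg_{k-1}^b(W_{k-1})-\mathbb Eg_k^b(W_k)\bigr|\le Cn^{-a/2}\Bigl(\delta+\frac{|b|+\sqrt k}n\Bigr).$$
For fixed $R$, these errors sum to $o(n^{-a/2})$ over $k\le k_1:=\lceil R\sqrt n\rceil$. By (14), the difference in (16) is thus at most $(C\|g_{k_1}^b-g_{k_1}^0\|_1+o(1))n^{-a/2}$ in absolute value.

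It suffices to show that this norm tends to zero uniformly as $R\to\infty$. By the triangle inequality we may take $b=v-v_0$ with $v\in V_0\setminus\{v_0\}$. We extract fair coins, as in [6]. Each $\mu_k$ is a mixture in which the uniform law on $\{v,v_0\}$ has weight
$$2\min\{\mu_k(v),\mu_k(v_0)\}\ge c\mu_k(v).$$
The number $M$ of steps $k\le k_1$ that use this component is a sum of independent indicators. By (9) its mean is at least $cR^2-C$. The $\ell^1$-distance between $\mathrm{Bin}(M,1/2)$ and its unit shift is at most $C(M+1)^{-1/2}$. So our norm is at most $C\,\mathbb E(M+1)^{-1/2}$, which tends to zero by Chebyshev's inequality. This proves (16).

Now write
$$\mathbb E\varphi_{K\mathrm{Id}}(Y(j)-x)=\sum_{b\in\mathbb Z^a}\varphi_{K\mathrm{Id}}(b)\,\mathbb P(Y(j)=x+b),$$
and note that $\sum_b\varphi_{K\mathrm{Id}}(b)\to1$ as $K\to\infty$. Combining (14)–(16), we obtain uniformly over close lattice points
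$$\mathbb P(Y(j)=x)=n^{-a/2}\bigl(\varphi_\Sigma(w)+o(1)\bigr).\tag{17}$$

**The ballot factor.** Let $(j,x)$ be one of the targets that remain to be treated. For fixed $k_0$, let $\mathcal E$ be the event that $Y(j)=x$ and $H(Z(j-k))>0$ for $1\le k\le k_0$. On $\{Y(j)=x\}$ we have
$$H(Z(j-k))=-r-\sum_{i=1}^k\ell(1,\Delta Y(j-i)).$$
At close points the conditional step law is $\mu+o(1)$, whatever the history. Sum over the finitely many possibilities for the last $k_0$ steps, and apply (17) at time $j-k_0$. This gives
$$\mathbb P(\mathcal E)=n^{-a/2}\bigl(\kappa_{k_0}(r)\varphi_\Sigma(w)+o(1)\bigr),$$
where $\kappa_{k_0}$ is defined like $\kappa$ but with $k\le k_0$. Since $\mathbb E\xi_1>0$, we have $\kappa_{k_0}\to\kappa$ uniformly on $[0,r_0]$.

The event $\mathcal E$ contains $\{Z(\tau)=(j,x)\}$. Suppose that $\mathcal E$ holds but $\tau<j$. By (6), outside a negligible event we then have $H(Z(j-k))\le0$ for some $k_0<k\le\varepsilon_0n/3$. For this $k$,
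$$|Y(j-k)-x|\le Ck\qquad\text{and}\qquad H(Z(j))-H(Z(j-k))\ge-r_0.$$
The first event has probability at most $Ck^an^{-a/2}$ by (14). Given $\mathcal F_{j-k}$, the second has probability at most $Ce^{-ck}$, by (7) and the Azuma–Hoeffding inequality. The total contribution is at most $Cn^{-a/2}\sum_{k>k_0}k^ae^{-ck}$. Letting $k_0\to\infty$ completes the proof of Theorem 1. ∎

### 2.2 Proof of Theorem 2

We change the measure so that the target becomes typical, as is standard for Markov processes [22]. The hypotheses of Theorem 1 survive this change. We work with the original process, and write $\vartheta=q(0)$.

For $\vartheta=0$, the differential equations in (3) give $q\equiv0$ and the original trajectory. Linearising there gives
$$\dot q'=-J^{\mathsf T}\dot q,\qquad\dot y'=J\dot y+G\dot q,\qquad\dot y(0)=0.$$
For the limiting data, (2) shows that $\dot y(s)=\Sigma(s)\dot q(s)$. Thus $\vartheta\mapsto y(T_*)$ has invertible derivative at $0$. By the inverse function theorem, (3) is uniquely solvable with small $\vartheta$ on a neighbourhood of $z_*$ that does not depend on $n$. Choose $\vartheta$ for $(t,b)=(j/n,x/n)$, and call the resulting path $y_\vartheta$. Then $\vartheta\to0$ and $I=I(j/n,x/n)\to0$.

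The same differential equations are the characteristics of
$$\partial_sU+\Lambda(s,y,\nabla_yU)=0,\qquad U(0,y)=\vartheta\cdot(y-\hat y).\tag{18}$$
For $\vartheta=0$ their projections are the flow lines of $F$. So for small $\vartheta$ they still foliate a fixed neighbourhood of the trajectory. The method of characteristics [8, Section 3.2] gives a solution $U$ there that is smooth in $(s,y,\vartheta)$, with bounds uniform in $n$. It vanishes for $\vartheta=0$, so its derivatives up to order three are $O(|\vartheta|)$. Moreover $U(j/n,x/n)=I$.

Let $\mathcal D'$ be a slightly smaller fixed neighbourhood of the trajectory, and put $q_i=\nabla_yU(Z(i)/n)$. Define $\widehat{\mathbb P}$ by weighting each step with $i<\tau$ and $Z(i)/n\in\mathcal D'$ by
$$e^{q_i\cdot\Delta Y(i)-\Lambda_i},\qquad\text{where }\Lambda_i=\log\mathbb E\bigl(e^{q_i\cdot\Delta Y(i)}\mid\mathcal F_i\bigr).$$
Under $\widehat{\mathbb P}$, hypothesis (i) holds on $\mathcal D'$ with error $O(1/n)$ for the functions
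$$\hat p_v=p_v\exp\bigl(\nabla_yU\cdot v-\Lambda(\,\cdot\,,\nabla_yU)\bigr).$$
These have the same limit as the $p_v$, and they satisfy (iii). Their trajectory is $y_\vartheta$, which passes through the target.

By (5), under either measure the process leaves $\mathcal D'$ before time $\tau$ with probability $e^{-\Omega(n)}$. Since $I=o(1)$, we may ignore this event. In particular we may assume that $r\le r_0$. By transversality, the exit time of $y_\vartheta$ is then $j/n+O(1/n)$. So Theorem 1 applies with $w=o(1)$, and gives
$$\widehat{\mathbb P}\bigl(Z(\tau)=(j,x)\bigr)=n^{-a/2}\bigl(\kappa(r)\varphi_\Sigma(0)+o(1)\bigr).$$

Consider a path in $\mathcal D'$ with $Z(\tau)=(j,x)$. Expanding $nU(Z(i+1)/n)-nU(Z(i)/n)$ to second order and using (18), we find
$$\log\frac{\mathrm d\mathbb P}{\mathrm d\widehat{\mathbb P}}=-nI+\sum_{i<j}\Bigl(\frac1{2n}\partial^2_{(1,\Delta Y(i))}U(Z(i)/n)+\Lambda_i-\Lambda(Z(i)/n,q_i)\Bigr)+O(1/n).\tag{19}$$
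The errors in (i) sum to zero over $v$, so $\Lambda_i-\Lambda(Z(i)/n,q_i)=O(\delta|q_i|)$. Every summand in (19) is therefore $O(|\vartheta|/n)$, and the right-hand side equals $-nI+o(1)$. This proves (4). ∎

### 2.3 Extensions and examples

#### 2.3.1 Varying the hypotheses

The Step hypothesis is only needed in the last phase of a process. For the earlier phases a limit theorem and a weak tail bound suffice, and the limit need not be Gaussian.

**Lemma 6 (Random starting points).** *In Theorem 1, replace $Y(0)=n\hat y$ by the assumptions that $(Y(0)-n\hat y)/\sqrt n$ converges in distribution to some $X_0$, and that $|Y(0)-n\hat y|>n^{3/5}$ is negligible. Then (1) holds with $\varphi_\Sigma(w)$ replaced by $\mathbb E\varphi_\Sigma(w-\Phi(T_*)X_0)$, where $\Phi'=J\Phi$ and $\Phi(0)=\mathrm{Id}$.*

*Proof.* Apply Lemma 3 conditionally on $\mathcal F_0$. In the proof of Lemma 4 the limit becomes $\Phi(s)X_0+N(0,\Sigma(s))$, with independent summands. In the proof of (15) we then obtain
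$$\mathbb E\varphi_{\Sigma(T_*-\varepsilon)+\Gamma_\varepsilon}\bigl(w'-\Phi(T_*-\varepsilon)X_0\bigr).$$
As $\varepsilon\to0$, this function of $w'$ converges uniformly to the stated density. That density is continuous and vanishes at infinity, which is all that the rest of the proof uses. ∎

At any scale tending to infinity, two conditional moments are enough and no lattice structure is needed.

**Lemma 7 (Using only means and covariances).** *Let $Y(i)\in\mathbb R^a$ have uniformly bounded steps and $Y(0)=n\hat y$. Let $\hat y$, a $C^1$ function $F$ and a Lipschitz symmetric matrix function $G$ be fixed. Suppose that, whenever $Z(i)/n\in\mathcal D$, the conditional mean and covariance of $\Delta Y(i)$ are within $\delta=o(n^{-1/2})$ of $F(Z(i)/n)$ and within $\eta=o(1/\log n)$ of $G(Z(i)/n)$, respectively. Suppose that the trajectory exists on $[0,T]$, where $T>0$ and $G(T,y(T))$ is positive definite. Then, uniformly over cubes $\mathcal Q$ of side $b=b(n)\to\infty$,*
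$$\mathbb P\bigl(Y(\lfloor Tn\rfloor)-ny(T)\in\mathcal Q\bigr)=\int_{\mathcal Q}\varphi_{n\Sigma(T)}+o(b^an^{-a/2}).$$

*Proof.* Extend $F$ and $G$ from a small ball around $(T,y(T))$ by nearest-point projection. If the process leaves this ball after time $i_0$, continue it with steps $F+G^{1/2}\omega$, where $\omega$ has independent uniform $\pm1$ entries.

Now $S_k$ lies between constant multiples of $(K+k)\mathrm{Id}$. Apply Taylor's theorem directly to the true conditional law. This gives (11) with
$$e_k=C\Bigl((K+k)^{-3/2}+\frac\eta{K+k}+\frac\delta{\sqrt{K+k}}+\frac1n\Bigr),$$
so that $\sum_{k\le\varepsilon n}e_k\le C(K^{-1/2}+\varepsilon)+o(1)$.

The proofs of Lemma 4, the first bound in (14), and (15) are unchanged. In particular, each unit cube has probability $O(n^{-a/2})$. For $j=\lfloor Tn\rfloor$, estimate (15) extends to all $x$ by (5). Integrating it over $x\in ny(T)+\mathcal Q$ proves the claim up to an error
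$$O\bigl(K^{-1/2}b^a+\sqrt K\,b^{a-1}\bigr)n^{-a/2},$$
whose second term comes from the boundary of the cube. Finally let $K\to\infty$. ∎

If the $O(1/n)$ term in the Step hypothesis is known, then Theorem 2 extends to small linear deviations.

**Lemma 8 (Linear deviations).** *In Theorem 2, assume that the step probabilities equal $p_v+\gamma_v/n+o(1/n)$ uniformly, for fixed continuous functions $\gamma_v$ of $Z(i)/n$. Let $(j,x)/n\to z'$ with $0\le r=O(1)$, where $z'$ is sufficiently near $z_*$. Then (4) holds with $\kappa$ and $\Sigma$ computed from the limit of the $\hat p_v$, and with the extra factor*
$$\exp\int_0^{j/n}\sum_v\Bigl(\tfrac12p_v\,\partial_{(1,v)}^2U+\gamma_v\Bigr)e^{q\cdot v-\Lambda}\,\mathrm ds,$$
*where the integral is taken along the solution of (3).*

*Proof.* Now $\vartheta$ has a small limit. The tilted data still satisfy (ii) and (iii), and $I$ is small enough that leaving $\mathcal D'$ can still be ignored. The sum in (19) is bounded. Apply (5) and the Azuma–Hoeffding inequality under $\widehat{\mathbb P}$. They show that, outside a negligible event, this sum is within $o(1)$ of the displayed integral. ∎

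#### 2.3.2 Sharpness

Let $a=1$, $Y(0)=0$ and $h=1-s$. Take $p_{\pm1}=(1-s)/4$ and $p_0=1-2p_1$. The walk with exactly these step probabilities satisfies Theorem 1.

**Example 9 (The bound on $\delta$ cannot be relaxed).** Let $\delta=\gamma/(\sqrt n\log n)$ for any fixed $\gamma>0$. Whenever $Y(i)\ne0$, move probability $\delta$ from the step $0$ to the step towards the origin. Let $u_k$ be the mass function of the sum of the last $k$ steps of the unperturbed walk.

Since $p_1\le1/4$, induction shows that $u_k(x)$ and $\mathbb P(Y(i)=x)$ are symmetric in $x$ and non-increasing in $|x|$. Telescoping gives
$$\mathbb P(Y(n)=0)-u_n(0)=2\delta\sum_{k=1}^n\sum_{x\ge1}\mathbb P(Y(n-k)=x)\bigl(u_{k-1}(x-1)-u_{k-1}(x)\bigr),$$
where all terms are non-negative.

Consider $n^{3/5}\le k\le n^{4/5}$. The total drift is $o(\sqrt n)$, so the martingale central limit theorem and monotonicity give $\mathbb P(Y(n-k)=x)\ge c/\sqrt n$ for $|x|\le\sqrt n$. Chebyshev's inequality gives $u_{k-1}(0)\ge c\sqrt n/k$, whereas $u_{k-1}(\lfloor\sqrt n\rfloor)\le n^{-1/2}$. So the inner sum is at least $c/k$.

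The difference above is therefore at least $c\delta\log n=c\gamma/\sqrt n$. Since $u_n(0)$ obeys (1), the perturbed process does not.

**Example 10 (The linear rate in (iii) cannot be relaxed).** Take instead $p_{\pm1}=|1-s|^b/4$ with $b>1$, and fix $1/2<\alpha'<\alpha<b/(b+1)$. During the last $n^\alpha$ steps, whenever $Y(i)$ is odd, move probability $\delta=n^{-\alpha'}$ from the step $0$ to the step $1$. The expected number of ordinary non-zero steps in this period is $o(1)$. So $Y(n)$ is even with high probability, and (1) fails.

#### 2.3.3 Applications

Theorems 1 and 2 both apply in each example below; we display only the first conclusion. We generate a uniformly random simple graph with given degrees as a random pairing of half-edges, conditioned on being simple. This conditioning destroys the Markov property. By the following standard switching estimate, proved in Appendix A, it preserves the Step hypothesis.

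**Lemma 11.** *Suppose that the degrees are bounded, and condition on any feasible set of exposed pairs that leaves $\Omega(n)$ half-edges free. Then the partner of a given free half-edge is within total variation distance $O(1/n)$ of a uniformly random free half-edge.*

**Example 12 (Greedy independent sets).** Fix $d\ge3$, and consider a uniformly random $d$-regular graph. Repeatedly select a uniformly random *available* vertex, meaning one that is neither selected nor adjacent to a selected vertex, and expose its edges. Let $Y(i)$ count the available vertices, and take $h=y$. Then $\tau$ is the size of the resulting independent set.

By Lemma 11, $-\Delta Y(i)-1$ has law $\mathrm{Bin}(d,\theta)$ up to an error $O(1/n)$, where $\theta=y/(1-2s)$. As in [23], the differential equation gives
$$\theta(s)=\frac{(d-1)(1-2s)^{d/2-1}-1}{d-2},\qquad T=\frac{1-(d-1)^{-2/(d-2)}}2.$$
The one-step variance vanishes at the end, but (iii) holds with $V_0=\{-1,-2\}$. Also $y'(T)=-1$ and $\kappa(0)=1$. Hence, uniformly in $j$,
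$$\mathbb P(\tau=j)=\frac{e^{-(j-Tn)^2/(2\Sigma n)}+o(1)}{\sqrt{2\pi\Sigma n}},\qquad\Sigma=d\int_0^T\Bigl(\frac{1-2T}{1-2s}\Bigr)^d\theta(1-\theta)\,\mathrm ds.$$
For $d=3$ we get $T=3/8$ and $\Sigma=3/128$, which is the formula in Section 1.1.

**Example 13 (The degree sequence of the $k$-core).** Fix $D\ge k\ge2$. Consider a uniformly random graph with $n_d$ vertices of degree $d$ for $0\le d\le D$. Assume that each $n_d/n$ converges, with a positive limit for $d=D$. Put
$$\bar d=\sum_d\frac{dn_d}n,\qquad m_j(\theta)=\sum_d\frac{n_d}n\,\mathbb P(\mathrm{Bin}(d,\theta)=j),\qquad g(\theta)=\bar d\theta^2-\sum_{j\ge k}jm_j(\theta).$$
We make the usual supercriticality assumption: $g_*(1)>0$, and $g_*$ has a largest zero in $(0,1)$, which is simple. Let $\theta_n$ be the corresponding zero of $g$.

Call a vertex *light* if it has fewer than $k$ free half-edges. In each step, expose the partner of a free half-edge at a light vertex. For $k\le j\le D$ let $Y_j(i)$ count the vertices with $j$ free half-edges, so that $a=D-k+1$. With $b=(k,\dots,D)$, take $h=\bar d-2s-b\cdot y$. Then $H$ counts the free half-edges at light vertices, and $Y(\tau)$ lists the number of vertices of each degree in the $k$-core.

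Let $\mathbf e_k,\dots,\mathbf e_D$ be the unit vectors, and set $\mathbf e_{k-1}=0$. By Lemma 11, hypothesis (i) holds with $\delta=O(1/n)$ and
$$p_0=\frac h{\bar d-2s},\qquad p_{\mathbf e_{j-1}-\mathbf e_j}=\frac{jy_j}{\bar d-2s}.$$
The solution is $y_j=m_j(\theta)$, where $\bar d-2s=\bar d\theta^2$. Along it $h=g(\theta)$, which gives (ii). All $y_j$ are positive at the exit, so (iii) holds with $V_0=V$.

The step $0$ has $\mu$-probability zero, so $\xi_1\in\{1,2-k\}$. The ballot theorem gives
$$\kappa(0)=2+b\cdot F_*(z_*)=2\det P,\qquad\text{where }P=\mathrm{Id}+\tfrac12F_*(z_*)b^{\mathsf T}.$$
On $\{H=0\}$ we have $w=(P+o(1))(x-nm(\theta_n))/\sqrt n$, where $m=(m_k,\dots,m_D)$. Therefore, uniformly over $x$ with $b\cdot x$ even,
$$\mathbb P(Y(\tau)=x)=2n^{-a/2}\Bigl(\varphi_{P^{-1}\Sigma P^{-\mathsf T}}\Bigl(\frac{x-nm(\theta_n)}{\sqrt n}\Bigr)+o(1)\Bigr).$$
The closest earlier results are the central limit theorems of Janson and Luczak [11], and the local theorem of [5] for the numbers of vertices and edges in the core of $G(n,m)$.

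**Example 14 (The random $d$-process).** Fix $d\ge2$. Starting from the empty graph, each step joins a uniformly random non-adjacent pair of vertices of degree less than $d$. For $0\le j\le d-2$ let $Y_j$ count the vertices of degree $j$. These counts and the time determine the number of vertices of degree $d-1$.

Stop at step $m$, where $m/n\to T_*\in(0,d/2)$. Up to an error $O(1/n)$, the two endpoints are independent uniform vertices of degree less than $d$. The limiting proportions are $e^{-t}t^j/j!$ for $j\le d-1$, where $t=t(T_*)>0$, so they are all positive. Edges with an endpoint of degree $d-1$ give the steps $0$, $-\mathbf e_{d-2}$ and $\mathbf e_{j+1}-\mathbf e_j$, whose differences generate $\mathbb Z^{d-1}$. Hence, uniformly in $x$,
$$\mathbb P(Y(m)=x)=n^{-(d-1)/2}\Bigl(\varphi_\Sigma\Bigl(\frac{x-ny(m/n)}{\sqrt n}\Bigr)+o(1)\Bigr).$$
This is the local form of the central limit theorem in [18].

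## 3 Concluding remarks

For the processes considered here, the one-step calculation that produces the differential equations also determines the probabilities of individual outcomes. The estimates (14) and (16), which turn a limit theorem into a local one, use only Lipschitz continuity of the step probabilities. In Theorem 1, differentiability serves only to identify the limit as Gaussian.

We have not treated unbounded steps or rates of convergence. The most interesting restriction to remove seems to be the Exit hypothesis. It fails at critical points, where the trajectory is tangent to the boundary, and for algorithms whose equations become singular at the very end. One expects non-Gaussian local limits in many such cases. It would be interesting to know whether a backward comparison as in Lemma 5 can establish them.

## References

[1] S. Armstrong and O. Zeitouni. Local asymptotics for controlled martingales. *Ann. Appl. Probab.* 26 (2016).

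[2] A. Barbour, M. Luczak and A. Xia. Multivariate approximation in total variation, I: equilibrium distributions of Markov jump processes. *Ann. Probab.* 46 (2018).

[3] M. Behrisch, A. Coja-Oghlan and M. Kang. Local limit theorems and number of connected hypergraphs. arXiv:0706.0497.

[4] E. Bolthausen. Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* 10 (1982).

[5] A. Coja-Oghlan, O. Cooley, M. Kang and K. Skubch. Core forging and local limit theorems for the $k$-core of random graphs. *J. Combin. Theory Ser. B* 137 (2019).

[6] B. Davis and D. McDonald. An elementary proof of the local central limit theorem. *J. Theoret. Probab.* 8 (1995).

[7] F. Delarue and S. Menozzi. Density estimates for a random noise propagating through a chain of differential equations. *J. Funct. Anal.* 259 (2010).

[8] L. Evans. *Partial Differential Equations.* 2nd edition, American Mathematical Society (2010).

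[9] O. Gurel-Gurevich, Y. Peres and O. Zeitouni. Localization for controlled random walks and martingales. *Electron. Commun. Probab.* 19 (2014).

[10] P. Hall and C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press (1980).

[11] S. Janson and M. Luczak. Asymptotic normality of the $k$-core in random graphs. *Ann. Appl. Probab.* 18 (2008).

[12] R. Karp and M. Sipser. Maximum matchings in sparse random graphs. *Proc. 22nd FOCS* (1981).

[13] V. Konakov and E. Mammen. Local limit theorems for transition densities of Markov chains converging to diffusions. *Probab. Theory Related Fields* 117 (2000).

[14] T. Kurtz. Solutions of ordinary differential equations as limits of pure jump Markov processes. *J. Appl. Probab.* 7 (1970).

[15] T. Kurtz. Limit theorems for sequences of jump Markov processes approximating ordinary differential processes. *J. Appl. Probab.* 8 (1971).

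[16] M. Penrose and Y. Peres. Local central limit theorems in stochastic geometry. *Electron. J. Probab.* 16 (2011).

[17] B. Pittel and N. Wormald. Counting connected graphs inside-out. *J. Combin. Theory Ser. B* 93 (2005).

[18] T. Seierstad. A central limit theorem via differential equations. *Ann. Appl. Probab.* 19 (2009).

[19] S. Socoll and A. Barbour. Local limit approximations for Markov population processes. arXiv:0902.0886.

[20] L. Takács. *Combinatorial Methods in the Theory of Stochastic Processes.* Wiley (1967).

[21] L. Warnke. On Wormald's differential equation method. arXiv:1905.08928.

[22] A. Wentzell. *Limit Theorems on Large Deviations for Markov Stochastic Processes.* Kluwer (1990).

[23] N. Wormald. Differential equations for random processes and random graphs. *Ann. Appl. Probab.* 5 (1995).

[24] N. Wormald. The differential equation method for random graph processes and greedy algorithms. In *Lectures on Approximation and Randomized Algorithms*, PWN (1999).

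## A Appendix: two standard arguments

*Proof of Lemma 4.* Put $X(i)=Y(i)-ny(i/n)$. Apply (5) with $\lambda$ a large multiple of $n^{-1/2}$. This shows that $\max_{i\le m}|X(i)|/\sqrt n$ is bounded in probability, and that with high probability the process neither stops nor leaves $\mathcal D$ by time $m$.

Let $D_i=\Delta Y(i)-\mathbb E(\Delta Y(i)\mid\mathcal F_i)$ until one of these two events happens, and $D_i=0$ afterwards. With $J_i=D_yF(i/n,y(i/n))$ we have
$$X(i+1)=(\mathrm{Id}+J_i/n)X(i)+D_i+R_i.$$
Here $\sum_{i<m}|R_i|/\sqrt n\to0$ in probability, since $\delta=o(n^{-1/2})$ and the derivatives $D_yF$ are equicontinuous.

Solving this recursion gives $X(m)=\sum_{i<m}\Phi_iD_i+o(\sqrt n)$ in probability. The matrices $\Phi_i$ are deterministic and equal $\Phi(s)\Phi(i/n)^{-1}+o(1)$, where $\Phi'=J\Phi$ and $\Phi(0)=\mathrm{Id}$. The $D_i$ are bounded martingale differences. Their conditional covariances equal $G_*(i/n,y_*(i/n))+o(1)$, uniformly in probability.

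The martingale central limit theorem [10, Corollary 3.1] now gives a centred normal limit with covariance
$$\int_0^s\Phi(s)\Phi(u)^{-1}\,G_*(u,y_*(u))\,\bigl(\Phi(s)\Phi(u)^{-1}\bigr)^{\mathsf T}\,\mathrm du,$$
which solves (2). Along the trajectory $G_*$ is a limit of covariance matrices, so it is positive semidefinite. By (iii) it is positive definite just before $T_*$. Hence $\Sigma(T_*)$ is positive definite. ∎

*Proof of Lemma 11.* We first show that any given free pair $xy$ has conditional probability $O(1/n)$. In a completion containing $xy$, choose another unexposed pair $x'y'$ whose vertices are neither equal nor adjacent to those of $x$ and $y$. There are $\Omega(n)$ choices. Replacing the two pairs by $xx'$ and $yy'$ gives a simple completion, from which the original and the choice can be recovered. This proves the bound.

Now fix $x$. Call a free half-edge *allowed* if its vertex differs from that of $x$ and is not joined to it by an exposed pair. All but $O(1)$ free half-edges are allowed, and allowed half-edges at the same vertex are equally likely partners of $x$.

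Let $y$ and $y'$ be allowed half-edges at different vertices. Condition on the pair $xy$, expose the remaining pairs at the vertices of $x$ and $y$, and then expose the partner $x'$ of $y'$. By the first bound, with probability $1-O(1/n)$ the first round does not touch the vertex of $y'$, and the vertex of $x'$ is neither equal nor adjacent to that of $y$. In this case, replacing $xy$ and $x'y'$ by $xy'$ and $x'y$ preserves simplicity. This replacement is injective, so $\mathbb P(xy')\ge(1-O(1/n))\,\mathbb P(xy)$. By symmetry, all allowed partners are equally likely up to a factor $1+O(1/n)$. ∎
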